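# Nearly tight query bounds for the Euclidean κ-centrum and convex ordered median location problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how often an algorithm must consult $m$ given points of $\mathbb R^n$ in order to locate a new facility with relative error $\varepsilon$. A query returns the $m$ distances from one trial point and one linear combination of the given points. Computation between queries is exact and is not counted. For the $\kappa$-centrum problem with equal weights, we prove that the number of queries needed by randomized algorithms is
$$\min\Big\{m,\ n,\ \big((1-\kappa/m)^2/\varepsilon\big)^{1/3}\Big\},$$
up to an additive constant and factors polylogarithmic in $m/\varepsilon$. The same formula holds for every convex ordered median of the unweighted distances, with $1-\kappa/m$ replaced by the total variation distance of its normalized multipliers from the uniform ones. Up to polylogarithmic factors, $\varepsilon^{-1/3}$ queries suffice in every dimension for every monotone norm of the distances, including the $\kappa$-centrum with arbitrary weights. This bound extends to any fixed number of new facilities with prescribed links.

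*Keywords:* Euclidean κ-centrum problem; Ordered median; Monotone norm; Query complexity; Multiplier method

## 1. Introduction

Let $a_1,\dots,a_m\in\mathbb R^n$, $m\ge2$, be existing facilities. For a new facility at $x$, put $f_i(x)=\|x-a_i\|$ and $f(x)=(f_1(x),\dots,f_m(x))$. Let $N$ be a monotone norm on $\mathbb R^m$, which means that $N(r)\le N(r')$ whenever $|r|\le|r'|$ componentwise. We consider the problem
$$\Phi^*=\min_{x\in\mathbb R^n}\Phi(x),\qquad \Phi(x):=N(f(x)).\tag{1}$$
A point with $\Phi(x)\le(1+\varepsilon)\Phi^*$ is called an *$\varepsilon$-solution*.

The $\kappa$-centrum problem with weights $\omega_i>0$ is the case where $N(r)$ is the sum of the $\kappa$ largest numbers $\omega_i|r_i|$. The convex ordered median problem is the case
$$\Phi(x)=\sum_{l=1}^m\sigma_lf_{[l]}(x),\qquad \sigma_1\ge\dots\ge\sigma_m\ge0,\quad\sum_l\sigma_l=1,\tag{2}$$
where $f_{[1]}\ge\dots\ge f_{[m]}$ are the sorted distances.

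The $\kappa$-centrum goes back to Slater [19]; for ordered medians and their conic formulations, see [17,3]. Pan and Chen [18] sought methods for the $\kappa$-centrum that remain usable when $n$ is large. They proved convergence of a smoothing method, without a rate, and reported that their iteration counts depend markedly on $\kappa$ and fall as $\kappa$ approaches $m$. This raises the question of how the difficulty of the problem itself depends on $\kappa$.

The two extreme cases have been studied closely. For $\kappa=m$, Cohen et al. [6] find an $\varepsilon$-solution in time $O(mn\log^3(m/\varepsilon))$. For $\kappa=1$ with equal weights, accelerated gradient methods take $\widetilde O(\varepsilon^{-1/2})$ iterations [1], and sampling the data reduces the running time further [1,4]. For the weighted 1-center, the bound of [13] is of order $1/\varepsilon$ and grows with the ratio of the weights. For general $\kappa$ with equal weights, Nesterov's smoothing [16] gives $\widetilde O(1/\varepsilon)$ iterations, and we know of no better published bound that is independent of the dimension and polylogarithmic in $m$.

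We measure difficulty by the number of queries. In one **query**, the algorithm chooses $x\in\mathbb R^n$ and $c\in\mathbb R^m$ and receives
$$f(x)\quad\text{and}\quad\sum_ic_ia_i.$$
A query can be answered in one sweep through the data. A Weiszfeld step takes two queries, as does an evaluation of the smoothed objective of [18] and its gradient. Once the norms $\|a_i\|$ are known from a query at $x=0$, a query amounts to one product with the data matrix and one with its transpose. The norm $N$ is known. As usual in oracle complexity, all other computation is exact and free.

One parameter governs the answer. We call $N$ **$\gamma$-balanced**, where $0\le\gamma\le1$, if there are a compact set $\Lambda\subset\mathbb R^m_+$ and a probability vector $\pi$ such that
$$N(r)=\max_{\mu\in\Lambda}\langle\mu,r\rangle\ \ (r\ge0),\qquad \big\|\mu-\|\mu\|_1\pi\big\|_1\le2\gamma\|\mu\|_1\ \ (\mu\in\Lambda).\tag{3}$$

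- Every monotone norm is 1-balanced: take for $\Lambda$ the nonnegative part of the dual unit ball.
- For (2), let $\Lambda$ consist of the permutations of $\sigma$ and let $\pi$ be uniform. This gives $\gamma(\sigma)=\frac12\sum_l|\sigma_l-1/m|$.
- For the weighted $\kappa$-centrum, take $\pi=\omega/\|\omega\|_1$ and let $\Lambda$ consist of the restrictions of $\omega$ to $\kappa$ coordinates. Then $\gamma$ is the share of the total weight carried by the $m-\kappa$ heaviest facilities. With equal weights, $\gamma=1-\kappa/m$.

We prove that $\widetilde O\big((1+\gamma^2/\varepsilon)^{1/3}\big)$ queries suffice for a randomized algorithm to find an $\varepsilon$-solution for any $\gamma$-balanced norm (Theorem 1). For every vector $\sigma$ in (2), we prove a lower bound against randomized algorithms that matches this up to logarithmic factors, until the trivial bound $\min\{m,n\}$ is reached (Theorem 2). Thus the equal-weight $\kappa$-centrum needs only polylogarithmically many queries when $m-\kappa\le m\sqrt\varepsilon$. Beyond that point, for large $m$ and $n$, the cost grows like $(1-\kappa/m)^{2/3}\varepsilon^{-1/3}$. Finally, $\widetilde O(\varepsilon^{-1/3})$ queries suffice for every monotone norm and any fixed number of new facilities with prescribed links (Theorem 3).

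The closest earlier results concern bilinear games between a ball and a simplex. Karmarkar, O'Carroll and Sidford [11] solve these to additive error $\delta$ with $\widetilde O(\delta^{-2/3})$ matrix-vector products. This is nearly optimal for deterministic [12] and randomized [21] algorithms. For the unweighted 1-center, the squared objective is strongly convex, so the exponent $1/3$ might be expected from these results. Problem (1) in general has no such property. Its objective can be flat along a line, and the distances and weights can have arbitrary scales.

We replace strong convexity by a geometric alternative. Each stage of our method finds a good point, or a direction with a substantial component towards the optimum, or a distribution on the existing facilities. In the last case, a facility drawn from this distribution is likely to bring the current search subspace closer to the optimum.

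Section 2 treats a linear feasibility problem. Section 3 derives the alternative from a smooth approximation of the distances, and Section 4 builds the algorithm on it. Section 5 gives the lower bound, Section 6 treats several facilities, and Section 7 concludes.

Throughout, $0<\varepsilon\le1/2$ and $L=\ln(m/\varepsilon)$. The symbol $O$ hides absolute constants, and $\widetilde O$ also hides polylogarithmic factors, which in our bounds are powers of $L$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\mathbb B$ for its unit ball, $\Pi_S$ for the orthogonal projection onto a subspace $S$, and $\mathbf 1_{\mathcal I}$ for the indicator vector of a set $\mathcal I$. Semicolons denote vertical concatenation.

## 2. A multiplier method for linear inequalities

Let $E$ be a Euclidean space. Let $M:E\to\mathbb R^l$ be a linear map with rows $g_0+u_j$, where $g_0$ is known and $\|u_j\|\le1$. Let $Y\subset\mathbb R^l$ be a known nonempty compact convex set. We want to satisfy $Mz+y\le0$ approximately with $z\in\mathbb B$ and $y\in Y$, or to certify that it cannot be satisfied exactly.

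For $Y=\{0\}$ this is the game solved in [11]. We need an arbitrary $Y$, with no dependence on its size or on $\|g_0\|$, so we give a separate method and proof. From [11] we take the idea of rejecting a step when it reveals a large part of the matrix, and of searching for the step size, as also in [14]. The penalty below joins the quadratic penalty to the exponential one [20]. Its weights never decrease, as in the reweighting method of [8].

Define the continuously differentiable convex function
$$\chi(s)=\begin{cases}1/2,&s\le0,\\(1+s^2)/2,&0\le s\le1,\\ e^{s-1},&s\ge1.\end{cases}$$
For $p>0$, $\tau\in[0,1]$ and $w\in\mathbb R$, put $s=\tau+w$, $\lambda=p\tau$ and
$$p^+=p\,e^{\max\{s-1,0\}},\qquad\tau^+=\min\{1,\max\{0,s\}\},\qquad\lambda^+=p^+\tau^+.\tag{4}$$

**Lemma 1.** *The update (4) satisfies:*

(i) $\lambda^+=p\chi'(s)$ *and* $p^+=\max\{p,\lambda^+\}$;

(ii) $w\le\tau^+-\tau+\ln(p^+/p)$;

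(iii) $p^+\chi(\tau^+)-p\chi(\tau)+(\lambda^+-\lambda)^2/(2p^+)\le\lambda^+w$.

**Proof.** Parts (i) and (ii), and the identity $p^+\chi(\tau^+)=p\chi(s)$, are immediate in each of the three ranges of $s$. Between $\tau$ and $s$ we have $0\le\chi''\le p^+/p$ almost everywhere. Whichever of $\tau$ and $s$ is larger,
$$\begin{aligned}\chi'(s)w-\chi(s)+\chi(\tau)&=\int_\tau^s(\chi'(s)-\chi'(v))\,dv\\&\ge\frac p{p^+}\int_\tau^s(\chi'(s)-\chi'(v))\chi''(v)\,dv=\frac{p}{2p^+}(\chi'(s)-\tau)^2.\end{aligned}$$
Multiplying by $p$ gives (iii). □

**Algorithm 1.** Given $\delta>0$, put $T=\lceil((1+\ln5l)/\delta)^{2/3}\rceil$. Set $p_j=1/l$ and $\tau_j=0$ for all $j$. Set $V=\operatorname{span}\{g_0\}$ and compute $Mg_0$.

**While** $\|p\|_1<4$ and the accepted step sizes sum to less than $T^{3/2}$, **do**

1. For $\eta\in[0,\sqrt T]$, let $(z,y)$ minimize
$$\sum_jp_j\,\chi\big(\tau_j+\eta(Mz+y)_j\big)\quad\text{over }z\in V\cap\mathbb B,\ y\in Y,\tag{5}$$
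and define $p^+,\tau^+,\lambda^+$ componentwise by (4) with $w=\eta(Mz+y)$. Use $\eta=\sqrt T$ if this gives $\|p^+-p\|_1\le1/T$. Otherwise use an $\eta$ for which $\|p^+-p\|_1=1/T$.
2. Compute $M^{\mathrm T}\lambda^+$. Let $q$ be its normalized component orthogonal to $V$, with $q=0$ if that component vanishes. Compute $Mq$ and add $q$ to $V$.
3. If $\sum_jp_j(Mq)_j^2\le1/T$, *accept* $(\eta,z,y,\lambda^+)$ and set $(p,\tau):=(p^+,\tau^+)$. Otherwise leave $(p,\tau)$ unchanged.

**End**

Step 1 needs no new products, since $M$ is known on $V$. The required $\eta$ exists for the following reason. A differentiable convex function has the same gradient at all its minimizers over a convex set. By Lemma 1(i), $\lambda^+$ and $p^+$ therefore depend only on $\eta$. They depend continuously on $\eta$, because the feasible set is compact and limits of minimizers are minimizers. Finally, $p^+=p$ at $\eta=0$.

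**Lemma 2.** *Algorithm 1 stops after at most $9T$ iterations. It yields either*

(a) *$z\in\mathbb B$ and $y\in Y$ with $Mz+y\le\delta\mathbf 1$, or*

(b) *$\bar\lambda\in\mathbb R^l_+$ with $\langle\bar\lambda,Mz+y\rangle>0$ for all $z\in\mathbb B$ and $y\in Y$.*

**Proof.** The weights $p_j$ never decrease, and $\|p\|_1\le5$ throughout. At most $T$ accepted steps have $\eta=\sqrt T$. Every other accepted step raises $\|p\|_1$ by $1/T$, so there are at most $3T$ of those.

The nonzero vectors $q$ are orthonormal and orthogonal to $g_0$. Thus $(Mq)_j=\langle u_j,q\rangle$, and for each $j$ the squares of these numbers sum to at most 1 over all iterations. The quantities tested in Step 3 consequently sum to at most 5. Fewer than $5T$ steps are rejected, which proves the first claim.

Index the accepted steps by $t$, with data $\eta_t,z_t,y_t,\lambda_t,q_t$ and updated weights $p_t$. Put $\lambda_0=0$. By Lemma 1(ii),
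$$\sum_t\eta_t(Mz_t+y_t)_j\le1+\ln5l\qquad\text{for all }j.$$
If $\sum_t\eta_t\ge T^{3/2}$, the average of the pairs $(z_t,y_t)$ with weights $\eta_t$ satisfies (a).

Otherwise $\|p\|_1\ge4$ at the end, so $\sum_jp_j\chi(\tau_j)$ has grown from $1/2$ to at least 2. Define $\Delta_t\ge0$ by $\Delta_t^2=\sum_j(\lambda_{t,j}-\lambda_{t-1,j})^2/p_{t,j}$. Lemma 1(iii) gives
$$\frac32+\frac12\sum_t\Delta_t^2\le\sum_t\eta_t\langle\lambda_t,Mz_t+y_t\rangle.\tag{6}$$

Fix $z\in\mathbb B$ and $y\in Y$, and let $V_t$ be the subspace used in (5) at step $t$. The optimality condition for (5), tested at $(\Pi_{V_t}z,y)$, gives
$$\langle\lambda_t,Mz_t+y_t\rangle\le\langle\lambda_t,Mz+y\rangle-\langle\lambda_t,Mq_t\rangle\langle q_t,z\rangle.$$
Since $M^{\mathrm T}\lambda_{t-1}\in V_t$, we have $\langle\lambda_t,Mq_t\rangle=\langle\lambda_t-\lambda_{t-1},Mq_t\rangle$. Steps 1 and 3 ensure that $\sum_jp_{t,j}(Mq_t)_j^2\le2/T$. By the Cauchy–Schwarz inequality and $\eta_t\le\sqrt T$,
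$$\eta_t\,|\langle\lambda_t,Mq_t\rangle\langle q_t,z\rangle|\le\sqrt2\,\Delta_t|\langle q_t,z\rangle|\le\tfrac12\Delta_t^2+\langle q_t,z\rangle^2.$$
Insert these bounds in (6) and use $\sum_t\langle q_t,z\rangle^2\le1$. For $\bar\lambda=\sum_t\eta_t\lambda_t$ we obtain $\langle\bar\lambda,Mz+y\rangle\ge1/2$, which is (b). □

## 3. Smooth approximation and cuts

With Section 6 in mind, we allow terms of the form $f_i(x)=\|B_ix-a_i\|$, where $B_i:E\to\mathbb R^n$ is linear with operator norm at most 1. For problem (1), $E=\mathbb R^n$ and each $B_i$ is the identity. We assume that $N$ is $\gamma$-balanced.

Fix a target value $\theta>0$ and a radius $h>0$, and put $H=\sqrt2\,h$. At a point $\bar x\in E$ we use the hyperboloid approximation [9,18]:
$$d_i=\sqrt{f_i(\bar x)^2+H^2},\qquad v_i=\frac{B_i\bar x-a_i}{d_i},\qquad u_i=B_i^{\mathrm T}v_i.$$
Let $U$ be the linear map with rows $u_i$, and note that $\|u_i\|\le1$.

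**Lemma 3.** (i) *For $z\in\mathbb B$,*
$$\sqrt{1-\varepsilon}\,f_i(\bar x+hz)+\sqrt\varepsilon\,h\le d_i+h\langle u_i,z\rangle.$$

(ii) *For every $x\in E$ and every subspace $S'\subset\mathbb R^n$ containing $B_i\bar x$ and $a_i$,*
$$f_i(x)\ge d_i+\langle u_i,x-\bar x\rangle+\frac H{d_i}\big(\operatorname{dist}(B_ix,S')-H\big).$$

**Proof.** (i) Expanding the square gives
$$f_i(\bar x+hz)^2+h^2\le d_i^2+2hd_i\langle u_i,z\rangle\le(d_i+h\langle u_i,z\rangle)^2.$$
Since $d_i>h$, we may take square roots. The claim follows from the Cauchy–Schwarz inequality in $\mathbb R^2$.

(ii) Choose $w\perp S'$ with $\|w\|\le1$ and $\langle w,B_ix\rangle=\operatorname{dist}(B_ix,S')$. As $v_i\in S'$, the vector $v_i+(H/d_i)w$ has norm at most 1. Its inner product with $B_ix-a_i$ is thus at most $f_i(x)$. This inner product equals the right-hand side, because $\langle v_i,B_i\bar x-a_i\rangle=d_i-H^2/d_i$. □

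Part (i) shows that a linear problem on a ball of radius $h$ need only be solved to accuracy $\sqrt\varepsilon\,h$, whatever the scales of the distances. Part (ii) takes the place of strong convexity.

Let $K=\{r\in\mathbb R^m_+:N(r)\le\theta\}$. Call a point $x$ *good* if $\Phi(x)\le\theta/\sqrt{1-\varepsilon}$. Since $\varepsilon\le1/2$, a good point has $\Phi(x)\le(1+\varepsilon)\theta$.

**Lemma 4.** *Given $\bar x$ and $d$, one can use $O\big((1+\gamma^2/\varepsilon)^{1/3}L^{2/3}\big)$ products with $U$ and $U^{\mathrm T}$ to find either a good point or a vector $\nu\in\mathbb R^m_+$ with*
$$\langle\nu,r\rangle<\langle\nu,d\rangle-h\|U^{\mathrm T}\nu\|\qquad\text{for all }r\in K.\tag{7}$$

**Proof.** Increasing $\gamma$ if necessary, assume $\gamma\ge\sqrt\varepsilon$. Apply Lemma 2 with $l=2m$, $\delta=\sqrt\varepsilon/(2\gamma)$ and
$$(Mz+y)_{i,\pm}=\frac{\langle\pi\pm2\gamma e_i,\ d+hUz-r\rangle}{2\gamma h},\qquad r\in K.$$
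The rows of $M$ are $U^{\mathrm T}\pi/(2\gamma)\pm u_i$, and $Y$ is an affine image of $K$. The number of products is as stated.

In case (a), the vector $\xi=d+hUz-r$ satisfies $\langle\pi,\xi\rangle+2\gamma\|\xi\|_\infty\le\sqrt\varepsilon\,h$. By (3), $\langle\mu,\xi\rangle\le\sqrt\varepsilon\,h\|\mu\|_1$ for every $\mu\in\Lambda$. Lemma 3(i) now gives
$$\sqrt{1-\varepsilon}\,\langle\mu,f(\bar x+hz)\rangle\le\langle\mu,r+\xi\rangle-\sqrt\varepsilon\,h\|\mu\|_1\le\langle\mu,r\rangle\le\theta.$$
Hence $\bar x+hz$ is good.

In case (b), we obtain $\tilde\nu\in\mathbb R^m$ with $\langle\tilde\nu,d+hUz-r\rangle>0$ for all $z\in\mathbb B$ and $r\in K$. Let $\nu$ be the positive part of $\tilde\nu$. Given $r\in K$, form $r'\in K$ by setting to zero the entries at which $\tilde\nu_i<0$. Since $d+hUz>0$,
$$\langle\nu,d+hUz-r\rangle\ge\langle\tilde\nu,d+hUz-r'\rangle>0.$$
Minimizing over $z$ gives (7). □

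Next we combine several inequalities (7) so as to eliminate the unknown position of the optimum within a subspace. We use the center of gravity method and average its cuts, as in the accuracy certificates of [15].

**Lemma 5.** *Let $S\subset\mathbb R^n$ and $F\subset E$ be subspaces with $B_iF\subset S$ for all $i$. Let $x_0\in F$ and $R\ge h$. With at most $J=1+\lceil3\dim F\cdot\ln(4R/h)\rceil$ applications of Lemma 4, one finds either a good point, or $g\in\mathbb B$ and $c\in\mathbb R^m_+\setminus\{0\}$ with the following property.*

*Whenever $x\in E$ and $\mathcal I\subset\{1,\dots,m\}$ satisfy $\|x-x_0\|\le R$ and $N(f(x)+H\mathbf 1_{\mathcal I})\le\theta$, at least one of the following holds:*
$$\langle g,x-\Pi_Fx\rangle<-h/2,\tag{8}$$
$$\sum_{i\notin\mathcal I}c_i(\rho_i-H)<0,\qquad\text{where }\rho_i=\operatorname{dist}\big(B_ix,\ S+\operatorname{span}\{a_i\}\big).\tag{9}$$

**Proof.** We stop as soon as a good point is found. Suppose that Lemma 4, applied at $\bar x\in F$, returns $\nu$. Then $\nu\ne0$ by (7). Put $g=U^{\mathrm T}\nu$ and $c_i=\nu_i/d_i$.

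Substitute $r=f(x)+H\mathbf 1_{\mathcal I}$ in (7) and apply Lemma 3(ii). Each $i\in\mathcal I$ contributes a term $Hc_i(\rho_i-H+d_i)\ge0$, which we drop. The result is
$$\langle g,x-\bar x\rangle+h\|g\|+H\sum_{i\notin\mathcal I}c_i(\rho_i-H)<0.\tag{10}$$
If $g=0$, then (9) holds and we return $(g,c)$. Otherwise we rescale $(g,c)$ so that $\|g\|=1$.

Let $G_0$ be the ball in $F$ with center $x_0$ and radius $2R$. For $t=1,\dots,J$, compute such a pair $(g_t,c_t)$ at the centroid $\bar x_t$ of $G_{t-1}$, and set
$$G_t=\{v\in G_{t-1}:\langle g_t,v-\bar x_t\rangle\le0\}.$$
Stop early if $g_t\perp F$. We claim that
$$\max_t\langle g_t,v-\bar x_t\rangle\ge-h/2\qquad\text{for all }v\in F\text{ with }\|v-x_0\|\le R.\tag{11}$$

This is clear after an early stop. Otherwise we use Grünbaum's theorem [10]: each side of a hyperplane through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. It gives
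$$\operatorname{vol}G_J/\operatorname{vol}G_0\le(1-1/e)^J<(h/4R)^{\dim F}.$$
If (11) failed at $v$, then $G_J$ would contain the ball in $F$ of radius $h/2$ about $v$, contradicting this bound.

By the minimax theorem, there is a probability vector $\alpha$ with $\sum_t\alpha_t\langle g_t,v-\bar x_t\rangle\ge-h/2$ for all $v$ in (11). Return $g=\sum_t\alpha_tg_t$ and $c=\sum_t\alpha_tc_t$. Averaging (10) and taking $v=\Pi_Fx$ gives
$$\Big(\langle g,x-\Pi_Fx\rangle+\frac h2\Big)+H\sum_{i\notin\mathcal I}c_i(\rho_i-H)<0.$$
One of the two summands is negative. □

## 4. Algorithm based on a growing subspace

We return to problem (1). The algorithm cannot tell which of (8) and (9) holds at the optimum, so it acts on both. Sampled facilities were used to span a subspace for the 1-median in [2]. Here they also take care of a nearly flat direction, which is handled in [6] by eigenvector computations and line searches.

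Fix an index $j$ that maximizes $N(e_j)$. Then $N(\mathbf 1)\le mN(e_j)$. If $x^*$ is optimal, monotonicity and the triangle inequality give
$$N(e_j)\|x^*-a_j\|\le\Phi^*,\qquad\Phi(x)\le\Phi^*+mN(e_j)\|x-x^*\|.\tag{12}$$

**Algorithm 2.** Given $\theta>0$ and an integer $s\ge1$, set $x_0=a_j$, $S=\operatorname{span}\{a_j\}$ and $D=R=\theta/N(e_j)$.

**For** $\lceil72L\rceil$ stages, **do**

1. Apply Lemma 5 with $F=S$ and $h=D/3$. If a good point is found, return it.
2. Draw $s$ independent indices with probabilities proportional to $c_i$. Add $g$ and the corresponding facilities $a_i$ to $S$.
3. Set $D:=\sqrt{35/36}\,D$.

**End.** Return a minimizer of $\Phi$ over $S$.

**Lemma 6.** *If $\theta\ge\Phi^*$, the output $x$ of Algorithm 2 satisfies $\Phi(x)\le(1+\varepsilon)\theta$ with probability at least $1-\lceil72L\rceil2^{-s}$.*

**Proof.** By (12), $\|x^*-x_0\|\le R$. So the conclusion of Lemma 5 applies to $x^*$ with $\mathcal I=\emptyset$, and $\operatorname{dist}(x^*,S)\le D$ at the start. We show that a stage which does not return a good point preserves the last inequality with probability at least $1-2^{-s}$.

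Suppose that (8) holds. The component of $g$ orthogonal to $S$ has norm at most 1. Adding $g$ to $S$ therefore lowers $\operatorname{dist}(x^*,S)^2$ by at least $h^2/4=D^2/36$.

Suppose that (9) holds. By Markov's inequality, each sampled index has $\rho_i\le2H$ with probability at least $1/2$. If one of them does, the new squared distance is at most $4H^2=8D^2/9<35D^2/36$.

After the last stage, $D\le e^{-L}R=\varepsilon R/m$. Then (12) gives $\Phi(\Pi_Sx^*)\le(1+\varepsilon)\theta$. □

**Theorem 1.** *Let $N$ be a $\gamma$-balanced monotone norm. There is a randomized algorithm that, for all $n$ and all $a_1,\dots,a_m\in\mathbb R^n$, returns an $\varepsilon$-solution of (1) with probability at least $2/3$ after*
$$O\big((1+\gamma^2/\varepsilon)^{1/3}L^5\big)$$
*queries. In particular, $O(\varepsilon^{-1/3}L^5)$ queries suffice for every monotone norm.*

**Proof.** By (12), $\Phi^*\le\Phi(a_j)\le(m+1)\Phi^*$. We may assume $\Phi(a_j)>0$. Start with $\theta_-=\Phi(a_j)/(m+1)$ and $\theta_+=\Phi(a_j)$, and run Algorithm 2 with $\theta=\sqrt{\theta_-\theta_+}$. If the output has value at most $(1+\varepsilon)\theta$, set $\theta_+:=\theta$. Otherwise set $\theta_-:=\theta$. After $O(L)$ runs, $\theta_+\le(1+\varepsilon)\theta_-$.

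For a suitable $s=O(\ln2L)$, Lemma 6 shows that $\theta_-\le\Phi^*$ throughout with probability at least $2/3$. The best point seen then has value at most $(1+\varepsilon)^2\Phi^*\le(1+3\varepsilon)\Phi^*$. Replacing $\varepsilon$ by $\varepsilon/3$ gives an $\varepsilon$-solution.

It remains to count the queries. Computing $d$, or a product with $U$ or $U^{\mathrm T}$, takes one query. We have $\dim S=O(L\ln2L)$ and $\ln(4R/h)=O(L)$. So Lemma 4 is applied $O(L^2\ln2L)$ times per stage and $O(L^4\ln2L)$ times in all.

Reading the sampled facilities takes $O(L\ln2L)$ queries per run. So does the final minimization, because $\Phi$ on $S$ is determined by the norms $\|a_i\|$ and the inner products of the $a_i$ with a basis of $S$. The bound follows from $L^{2/3}\ln2L=O(L)$. □

## 5. Lower bound

We encode the sign of the determinant of a random orthogonal matrix in the optimal value. Orthogonality makes the norms $\|a_i\|$, which our queries reveal, independent of the hidden matrix. The conditioning argument in the next lemma is known; compare the hidden Haar theorem of [7]. See [5] for a related lower bound on the sign of a determinant.

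**Lemma 7.** *Let $Q$ be a Haar distributed orthogonal $d\times d$ matrix. An algorithm that makes fewer than $d$ adaptive products with $Q$ or $Q^{\mathrm T}$ guesses $\det Q$ correctly with probability at most $1/2$.*

**Proof.** Fix the random choices of the algorithm. Each product, of either kind, reveals one relation $Qx_t=y_t$. Conditionally on the relations seen, $Q$ has the law of $Q_0Q_1$. Here $Q_0$ is any orthogonal matrix satisfying them, and $Q_1$ is Haar distributed on the subgroup fixing all the $x_t$.

This follows by induction. The next request is determined by the past, and conditioning a Haar measure on the image or preimage of one vector gives a translate of the Haar measure on a stabilizer. After fewer than $d$ products the subgroup still contains a reflection, so both signs are equally likely. □

Fix $\sigma$ as in (2), with $\gamma=\gamma(\sigma)$. Let $d\ge2$ be an even integer with $m\ge8d+2$ and $n\ge2d+2$, and let $b>0$. For an orthogonal matrix $Q$, put
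$$C=\frac1{\sqrt2}\begin{pmatrix}I_d&-I_d\\Q&-I_d\end{pmatrix},\qquad\beta=b\,e_{d+1}\in\mathbb R^{2d},\qquad t=\Big\lfloor\frac{m-2}{4d}\Big\rfloor\ge\frac m{8d}.$$
Pad the rows $C_j$ with zeros, so that they are unit vectors of $\mathbb R^n$. Place $t$ facilities at each of the $4d$ points $(\beta_j\pm1)C_j$. Space the remaining $m-4dt\ge2$ facilities equally on the unit circle in the plane of coordinates $2d+1$ and $2d+2$.

**Lemma 8.** *For this instance of (2):*

(i) *if $Cx=\beta$, then $\Phi^*\le1+\|x\|^2/2$;*

(ii) $\displaystyle\Phi^*\ge1+\frac{\gamma}{4d}\min_x\|Cx-\beta\|_1$.

**Proof.** Let $x$ be orthogonal to the plane of the circle, and put $\xi=Cx-\beta$. The facilities on the circle are at distance $\sqrt{1+\|x\|^2}$ from $x$, and
$$\|x-(\beta_j\pm1)C_j\|^2=(1\mp\xi_j)^2+\|x\|^2-\langle C_j,x\rangle^2.\tag{13}$$
This proves (i), since removing the component of $x$ in that plane preserves $Cx$ and does not increase $\|x\|$.

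The function $\Phi$ is convex and invariant under the rotations of the plane that permute the facilities on the circle. Averaging over these rotations gives a minimizer $x$ orthogonal to the plane. By (13), $f(x)\ge\mathbf 1+\zeta$, where $\zeta$ consists of $t$ copies of each of the numbers $\pm\xi_j$, together with zeros. Since $\zeta_{[m+1-l]}=-\zeta_{[l]}$,
$$\Phi^*\ge1+\sum_{l\le m/2}(\sigma_l-\sigma_{m+1-l})\,\zeta_{[l]}.$$

Both factors are nonnegative and nonincreasing in $l$. The second factors sum to $t\|\xi\|_1$. The first factors sum to $\sum_l|\sigma_l-\hat\sigma|$, where $\hat\sigma$ is a median of the $\sigma_l$. This sum is at least $\gamma$, because
$$2\gamma\le\sum_l|\sigma_l-\hat\sigma|+m|\hat\sigma-1/m|\le2\sum_l|\sigma_l-\hat\sigma|.$$
Chebyshev's sum inequality gives $\Phi^*\ge1+(2/m)\gamma t\|\xi\|_1$, and (ii) follows. □

**Theorem 2.** *There is an absolute constant $c_1>0$ with the following property. Fix $m,n,\varepsilon$ and $\sigma$. Suppose that a randomized algorithm makes at most $q$ queries and, for every choice of the facilities, returns an $\varepsilon$-solution of (2) with probability at least $2/3$. Then*
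$$q\ge c_1\min\Big\{m,\ n,\ \Big(\frac{\gamma(\sigma)^2}{\varepsilon\ln m}\Big)^{1/3}\Big\}-3.$$

**Proof.** We may assume $\gamma>0$. Let $d$ be as above, and let $Q'$ be uniformly distributed among the orthogonal matrices of determinant $-1$. Since $d$ is even, $Q'$ has the eigenvalue 1. Choose $v$ uniformly among its fixed unit vectors.

By invariance under conjugation, $v$ is uniform on the sphere, and so has the law of a normalized Gaussian vector. Hence there is an absolute constant $c_0\in(0,1)$ such that, with probability at least $0.9$,
$$|v_1|\ge c_0/\sqrt d\qquad\text{and}\qquad|v_1|\ge c_0\|v\|_\infty/\sqrt{\ln m}.\tag{14}$$
Choose
$$b=\frac{c_0^3\gamma}{8d^2\sqrt{\ln m}},\qquad\Delta=\frac{c_0^4\gamma^2}{128\,d^3\ln m}.$$
Let $Q$ be $Q'$ or $(I_d-2e_1e_1^{\mathrm T})Q'$ according to an independent fair coin. Then $Q$ is Haar distributed. Assume that (14) holds.

*Case 1:* $\det Q=-1$. Then $(v;-v)^{\mathrm T}C=0$, so $\langle(v;-v),Cx-\beta\rangle=bv_1$ for every $x$. Thus $\|Cx-\beta\|_1\ge b|v_1|/\|v\|_\infty$, and Lemma 8(ii) gives $\Phi^*\ge1+4\Delta$.

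*Case 2:* $\det Q=1$. Then $Qv-v=-2v_1e_1$, so $x=-b\,(v;v;0)/(\sqrt2\,v_1)$ solves $Cx=\beta$. Since $\|x\|^2=b^2/v_1^2$, Lemma 8(i) gives $\Phi^*\le1+\Delta$.

Suppose that $\varepsilon\le\Delta$. Run the algorithm, evaluate $\Phi$ at its output with one more query, and guess $\det Q=1$ exactly when the value is at most $1+3\Delta$. As $(1+\Delta)^2\le1+3\Delta$, the guess is correct with probability at least
$$\tfrac12\cdot0.9+\tfrac12\cdot0.9\cdot\tfrac23=\tfrac34.$$

The norms $\|a_i\|$ do not depend on $Q$, so each query can be answered with one product with $Q$ and one with $Q^{\mathrm T}$. Lemma 7 forces $2(q+1)\ge d$.

Finally, take the largest even $d\ge2$ with $m\ge8d+2$, $n\ge2d+2$ and $\Delta\ge\varepsilon$. This gives the stated bound. If no such $d$ exists, the bound is trivial for small $c_1$. □

All the facilities can be read with $m$ queries, or with $n+1$ queries. Theorems 1 and 2 therefore give the following.

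**Corollary 1.** *Let $q^*$ be the least worst-case number of queries with which a randomized algorithm finds an $\varepsilon$-solution of (2) with probability at least $2/3$. Put $\Gamma=1+\min\{m,n,(\gamma(\sigma)^2/\varepsilon)^{1/3}\}$. There are absolute constants $c_2,c_3>0$ such that*
$$c_2\,\Gamma L^{-1/3}\le1+q^*\le c_3\,\Gamma L^5.$$
*For the $\kappa$-centrum with equal weights, this holds with $\gamma(\sigma)=1-\kappa/m$.*

## 6. The multi-facility problem

Let the columns of $X\in\mathbb R^{n\times k}$ be $k$ new facilities. Let $b_1,\dots,b_m$ be known nonzero vectors spanning $\mathbb R^k$, and consider
$$\Phi^*=\min_X\Phi(X),\qquad\Phi(X)=N(f(X)),\qquad f_i(X)=\|Xb_i-a_i\|.\tag{15}$$
The choice $b_i=e_j$ links the $j$th new facility to $a_i$. The choice $b_i=e_j-e_{j'}$ with $a_i=0$ links two new facilities. The links are prescribed, so (15) involves no allocation decision. Queries to the $a_i$ are as before.

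Different links may be resolved at very different scales. We therefore replace the scalar $D$ of Algorithm 2 by a positive definite matrix.

First we normalize. Rescaling the pairs $(b_i,a_i)$ and the coordinates of $N$, we may assume $N(e_i)=1$, so that $\|r\|_\infty\le N(r)\le\|r\|_1$. After a linear change of the variable $X$, we may also assume $\sum_ib_ib_i^{\mathrm T}=I_k$, so that $\|b_i\|\le1$. For $X_0=\sum_ia_ib_i^{\mathrm T}$ we have
$$\|f(X)\|^2=\|f(X_0)\|^2+\|X-X_0\|^2.$$
For an optimal $X^*$, this gives
$$\Phi(X_0)\le m\Phi^*,\qquad\|X^*-X_0\|\le\sqrt m\,\Phi^*.\tag{16}$$
The next algorithm handles one target value, which we scale to 1.

**Algorithm 3.** Put $H=1/(40kL)$, $h=H/\sqrt2$ and $\alpha=h^2/16$. Set $P=I_k/m$, and let $S$ be the column space of $X_0$. Let $F$ always denote the space of matrices with columns in $S$.

**Repeat**

1. Put $t_i=\|P^{-1/2}b_i\|$ and $\mathcal I=\{i:t_i\le\varepsilon/m\}$. If $\mathcal I=\{1,\dots,m\}$, return a minimizer of $\Phi$ over $F$.
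2. Put $Z=XP^{1/2}$ and $\hat b_i=P^{-1/2}b_i/t_i$, so that $f_i(X)=t_i\|Z\hat b_i-a_i/t_i\|$. Apply Lemma 5 in the variable $Z$, with the maps $B_iZ=Z\hat b_i$, the points $a_i/t_i$ and the norm $r\mapsto N(t_1r_1,\dots,t_mr_m)$. Use $\gamma=1$, $\theta=1+\varepsilon$, the center $X_0P^{1/2}$ and $R=\sqrt{m\lambda_{\max}(P)}$. If a good point is found, return the corresponding $X$.
3. Draw $i\notin\mathcal I$ with probability proportional to $c_i$, or take any $i\notin\mathcal I$ if all these $c_i$ vanish. Add $a_i$ and the columns of $g$ to $S$. Set $P:=P+\alpha\,b_ib_i^{\mathrm T}/t_i^2$.

**Lemma 9.** *Algorithm 3 executes Step 3 at most $20kL/\alpha$ times. If $\Phi^*\le1$, its output has value at most $1+3\varepsilon$ with probability at least $1/2$.*

**Proof.** Each update multiplies $\det P$ by $1+\alpha$ and raises $\lambda_{\max}(P)$ by at most $\alpha m^2/\varepsilon^2$. After $J$ updates,
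$$(1+\alpha)^J=\det(mP)\le(1+J\alpha m^3/\varepsilon^2)^k.$$
Put $w=J\alpha/k$. Using $k\le m$ and $\ln(1+\alpha)\ge\alpha/2$, we obtain
$$w/2\le\ln(1+w)+4L\le w/4+1+4L.$$
Since $L>1$, this gives $w\le20L$.

Now assume $\Phi^*\le1$. By (16) and $H\le1$, the point $Z^*=X^*P^{1/2}$ and the set $\mathcal I$ satisfy the conditions of Lemma 5 in every round. Consider
$$\Psi=\|(I_n-\Pi_S)X^*P^{1/2}\|^2,$$
which is at most 1 initially by (16). Let $S^+$ be the enlarged subspace and put $W=(I_n-\Pi_{S^+})Z^*$. The next value of $\Psi$ is
$$\Psi^+=\|W\|^2+\alpha\|W\hat b_i\|^2.$$

Suppose that $\Psi\le4$. If (8) holds, then $\|W\|^2\le\Psi-h^2/4$ as in Lemma 6, and so $\Psi^+\le\Psi-h^2/4+4\alpha=\Psi$. If (9) holds, then $\|W\hat b_i\|\le\rho_i\le\sqrt\Psi\le2$ and $\mathbb E\rho_i<H$. In both cases, conditionally on the past,
$$\mathbb E\Psi^+\le\Psi+2\alpha H.$$

Stop the process $\Psi$ when it first exceeds 4 or when the algorithm ends. Its final value has expectation at most $1+2H\cdot20kL=2$. So with probability at least $1/2$, $\Psi$ never exceeds 4.

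In that event, if the algorithm ends in Step 1, then
$$f_i(\Pi_SX^*)\le f_i(X^*)+t_i\sqrt\Psi\le f_i(X^*)+2\varepsilon/m\qquad\text{for all }i,$$
and the output has value at most $1+2\varepsilon$. If it ends in Step 2, the value is at most $(1+\varepsilon)^2\le1+3\varepsilon$. □

**Theorem 3.** *For every monotone norm $N$, a randomized algorithm returns an $\varepsilon$-solution of (15) with probability at least $2/3$ after $O(k^9L^9\varepsilon^{-1/3})$ queries.*

**Proof.** Use the bisection in the proof of Theorem 1, starting from (16). For each of the $O(L)$ targets, run Algorithm 3 independently $O(\ln2L)$ times and accept the target if the best output is within a factor $1+3\varepsilon$ of it. Correctness follows from Lemma 9, after dividing $\varepsilon$ by a constant.

A run has $O(k^3L^3)$ rounds. Hence $\dim S=O(k^4L^3)$ and $\dim F=O(k^5L^3)$. The bound on $\lambda_{\max}(P)$ in the proof of Lemma 9 gives $\ln(4R/h)=O(L)$. So a run applies Lemma 4 at most $O(k^8L^7)$ times.

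Computing the numbers $d_i$, or a product with $U$ or $U^{\mathrm T}$, now takes $k$ queries, one for each column. Each application of Lemma 4 therefore takes $O(kL^{2/3}\varepsilon^{-1/3})$ queries. Computing $X_0$ and restricting $\Phi$ to $F$ take $k+\dim S$ more per run. Multiplying these bounds proves the theorem. □

## 7. Conclusions

Up to polylogarithmic factors, the randomized query complexity of the convex ordered median problem (2) depends on its multipliers only through their distance from the uniform ones. For the equal-weight $\kappa$-centrum, this determines the whole transition from the 1-median to the 1-center. Arbitrary weights, arbitrary monotone norms and a fixed number of new facilities with prescribed links do not raise the exponent of $1/\varepsilon$ above $1/3$.

These are bounds on queries. The algorithms use exact centroids and exact solutions of auxiliary convex programs, and we claim no bound on their running time or memory. For a given set of unequal weights, Theorem 1 is only an upper bound. The exact dependence on those weights, the logarithmic factors and the dependence on $k$ remain open.
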